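# A Simple Proof of Convergence of Learning in Supermodular Bayesian Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the main convergence theorem of Beggs (2015) on learning thresholds in Bayesian games. The game is smooth and strictly supermodular, with increasing beliefs, dominant actions at extreme signals and diminishing returns. Step sizes are $1/n$ and bandwidths are $n^{-\eta}$, where $1/5\le\eta<1$. For a non-negative kernel the thresholds are shown to converge almost surely to a single equilibrium, which is not linearly unstable. For a kernel that changes sign the same holds on the event that the thresholds stay away from the ends of the signal range, a proviso that cannot be dropped.

Keywords: Bayesian games, learning, stochastic approximation, supermodular games, co-operative systems

## 1. Introduction

In a monotone Bayesian game a strategy is a list of cutoffs at which a player moves to a higher action. Beggs (2015), extending Beggs (2009), lets players revise each cutoff using payoffs realized at nearby signals. His main result, Theorem 2, concerns smooth, strictly supermodular games with increasing beliefs, dominance regions and diminishing returns. It states that, for suitable step sizes, the limit set of the cutoffs is almost surely an ordered arc of equilibria that is not linearly unstable.

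The existing proof, which appears to be the only one, rests on three substantial pieces of theory. The limit set is first shown to be chain recurrent for a differential equation, as in Benaïm (1996). The candidate limit sets are then classified using Benaïm (2000), which depends on the structure theorem of Hirsch (1999) and the smooth invariant hypersurfaces of Tereščák (1994). Finally the unstable candidates are excluded by adapting the diffusion approximation of Benaïm and Faure (2012).

This paper uses none of these results. Beyond calculus it needs only Perron's theorem on positive matrices, Doob's inequality and martingale convergence. The conclusion is also sharper. The arc is a single point, which Beggs obtains when the game is real analytic or has a unique equilibrium, and the range of bandwidths is wider.

The argument samples the cutoffs at times $2^q$, giving a perturbed orbit of an increasing map. If derivatives stay bounded along the orbit of some limit point, the limit set contains an equilibrium that is not linearly unstable. The process converges to it, because a move of all cutoffs in one direction that exceeds the noise is never undone. Otherwise a small shock leaves the process permanently above, or permanently below, the unperturbed orbit. Its long-run behavior would then remain unpredictable at arbitrarily late dates, which martingale convergence forbids.

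Several ideas are borrowed. The division into two cases is the dynamics alternative of Poláčik and Tereščák (1991) for unperturbed orbits, close to the form in Wang and Yao (2021, Proposition 2.1 and Remark 2.1). The irreversibility of upward moves is used by Hirsch (1999, Proposition 2.8). The contraction of ratios by positive matrices is classical (Birkhoff (1957)), and Sontag (2026) explains its role in co-operative systems. The combination of a large shock, a quiet future and the zero-one law follows Pemantle (1990) and Benaïm and Faure (2012, Section 3.1). What is added is a bound on the length of the path, which replaces the classification of limit sets, and a comparison with a martingale forecast, which replaces the invariant hypersurface. A standard change of measure replaces the diffusion approximation.

Section 2 describes the game and Section 3 its equilibrium conditions. Section 4 presents the learning rule. Section 5 states the theorem and the steps of the argument, and Section 6 offers a closing remark. Proofs are in the Appendix.

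## 2. The Static Game

The model is that of Beggs (2015). A vector $t=(t_0,\dots,t_p)\in[0,1]^{p+1}$ is drawn with density $f$, where $t_0$ is the state of nature. Player $i=1,\dots,p$ sees $t_i$, chooses $a_i\in\{0,\dots,m(i)\}$ and receives $U_i(a,t)$. For $1\le j\le m(i)$ write
$$\Delta U^i_j(a_{-i},t)=U_i(j,a_{-i},t)-U_i(j-1,a_{-i},t).$$

**Assumption 1** *$f$ is strictly positive, and $f$ and the $U_i$ are $C^2$ in $t$.*

**Assumption 2** *$\Delta U^i_j$ is strictly increasing in each opponent's action and non-decreasing in $t$. The conditional law of $t_{-i}$ given $t_i$ is non-decreasing in $t_i$ in the sense of first-order stochastic dominance.*

**Assumption 3** *Action $0$ is strictly dominant for player $i$, whatever $t_{-i}$, when $t_i$ is near $0$. The same is true of action $m(i)$ when $t_i$ is near $1$.*

**Assumption 4** *$\Delta U^i_j(a_{-i},t)$ is strictly decreasing in $j$.*

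Assumption 2 expresses strict supermodularity with increasing beliefs, the state being counted among the signals. Its conditions on $t$ and on beliefs serve, as in Beggs (2015), to make the interim gain from a higher action non-decreasing in a player's own signal. No other use is made of them.

At least two players are taken to have more than one action. The remaining case is an easier decision problem, treated at the end of the Appendix.

An increasing strategy is given by cutoffs $0=k^i_0\le k^i_1\le\dots\le k^i_{m(i)}\le k^i_{m(i)+1}=1$, with action $j$ played between $k^i_j$ and $k^i_{j+1}$. Profiles of cutoffs form a polytope $\Sigma\subset\mathbb R^d$, where $d=\sum_i m(i)$. The affine functions $\gamma(k)=k^i_{j+1}-k^i_j$, $0\le j\le m(i)$, will be called **gaps**. $\Sigma_\delta$ is the set on which all gaps are at least $\delta$.

Inequalities between vectors or matrices are entrywise, and $\gg$ means strict inequality in every entry. $\mathbf 1$ is the vector of ones, $|\cdot|$ the maximum norm or its operator norm, and $\|\cdot\|$ the Euclidean norm. The positive constants $c$ and $C$ may change from line to line.

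## 3. Equilibrium Conditions

With $a_{-i}$ determined by $t$ and the cutoffs $k$, put
$$g^i_j(t_i,k)=-\int \Delta U^i_j(a_{-i},t)f(t)\,dt_{-i},\qquad G^i_j(k)=g^i_j(k^i_j,k).\tag{1}$$
Thus $G^i_j$ is the marginal gain to player $i$ from raising his $j$th cutoff. Let $\Phi_\tau$ be the flow of $\dot k=G(k)$.

**Lemma 1** *Under Assumptions 1–4:*

*(a) $g$ and $G$ are $C^2$. An off-diagonal entry of $DG$ is positive if the two cutoffs belong to different players and zero otherwise.*

*(b) There are $c,\delta_0>0$ such that $\langle\nabla\gamma,G(k)\rangle\ge c$ for every gap $\gamma$ and $k\in\Sigma$ with $\gamma(k)\le\delta_0$.*

*(c) For $\tau>0$, $\Phi_\tau$ maps $\Sigma$ into itself and $D\Phi_\tau\gg0$ on $\Sigma$.*

*(d) Every zero of $G$ is an equilibrium of the game.*

A zero $e$ of $G$ will be called **weakly stable** if it is not linearly unstable, that is, if no eigenvalue of $DG(e)$ has positive real part.

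## 4. The Learning Rule

The game is repeated with independent draws $t(n)$, and $\mathcal F_n$ is the history up to period $n$. Actions $a(n)$ are determined by $t(n)$ and the cutoffs $k(n-1)$. Starting from any $k(0)\in\Sigma$,
$$k(n)=\Pi_\Sigma\Big(k(n-1)+\frac{\xi_n}{n}\Big),\qquad (\xi_n)^i_j=-\frac1{h_n}K\Big(\frac{k^i_j(n-1)-t_i(n)}{h_n}\Big)\Delta U^i_j(a_{-i}(n),t(n)),\tag{2}$$
where $\Pi$ denotes Euclidean projection. This is the process of equations (17)–(21) of Beggs (2015), which include the factor $1/h_n$ omitted from his equation (15).

**Assumption 5** *$K$ is bounded and measurable with compact support, $\int K(v)\,dv=1$ and $\int vK(v)\,dv=0$.*

**Assumption 6** *$h_n=n^{-\eta}$ with $1/5\le\eta<1$.*

Let $B$ be the event that no cutoff $k^i_j(n)$, $1\le j\le m(i)$, has $0$ or $1$ as a limit point.

**Lemma 2** *Under Assumptions 1–6 there is $\delta>0$ such that, almost surely on $B$, $k(n)\in\Sigma_\delta$ for all large $n$. If $K\ge0$ then $\mathbb P(B)=1$.*

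Beggs describes $K$ as a weighting function but does not list $K\ge 0$ among his assumptions. Some such condition is needed. The kernel equal to $4-6v$ on $(0,1]$ and zero elsewhere satisfies Assumption 5, yet with it cutoffs that all start at $0$ never move.

Nothing is lost by working on $B$. By Assumption 3 no equilibrium has a cutoff at $0$ or $1$, so outside $B$ the limit set cannot consist of equilibria.

## 5. Convergence Results

**Theorem 1** *Under Assumptions 1–6, almost surely on $B$ the cutoffs $k(n)$ converge to a weakly stable zero of $G$, and so to an equilibrium that is not linearly unstable. If $K\ge0$ this happens with probability one. In particular, if $K\ge 0$ and there is only one equilibrium, it is the almost sure limit.*

Theorem 2 of Beggs (2015) is the case $1/5<\eta<1/2$, and its arc is now seen to be degenerate. Assumptions 1–6 are maintained from here on.

### 5.1 The Noise

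Steps $N+1$ to $2N$ have total length close to $\log2$. Accordingly let
$$F=\Phi_{\log2},\qquad x_q=k(2^q),\qquad \varepsilon_q=\sup_{r\ge q}|x_{r+1}-F(x_r)|.\tag{3}$$
$F$ is increasing, since $\Sigma$ is convex and $DF\gg0$.

**Lemma 3** *Let $s_q\in\{-1,1\}$ be $\mathcal F_{2^q}$-measurable. Almost surely on $B$:*

*(a) $\sum_q\varepsilon_q<\infty$, and $\max_{2^q\le n\le2^{q+1}}|k(n)-\Phi_{\log(n/2^q)}(x_q)|\to0$.*

*(b) For every $A>0$ there are infinitely many $q$ with $s_q(x_{q+1}-F(x_q))\gg A\varepsilon_{q+1}\mathbf 1$.*

Part (b) says that infinitely often a shock moves all cutoffs in a direction announced beforehand and dwarfs every later shock.

### 5.2 Perturbed Orbits

The remaining lemmas are deterministic. In them $(x_q)$ is any sequence in $\Sigma$ for which the $\varepsilon_q$ in (3) are summable, and $L$ is its set of limit points. Call $y\in\Sigma$ **expanding** if the sequence $DF^r(y)\mathbf 1$, $r\ge0$, is unbounded.

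**Lemma 4** *If $y$ is not expanding, $F^r(y)$ converges to a weakly stable zero of $G$.*

**Lemma 5** *If $L$ contains a weakly stable zero $e$ of $G$, then $x_q\to e$.*

**Lemma 6** *Suppose $L$ lies in the interior of $\Sigma$ and all its points are expanding. Then there are $A,\kappa>0$ such that for all large $q$, all $y\in\Sigma$ and $s=\pm1$,*
$$s(x_q-y)\gg A\varepsilon_q\mathbf 1\quad\Longrightarrow\quad s(x_{q+r}-F^r(y))\ge\kappa\mathbf 1\ \text{ for all large } r.$$

Lemmas 4 and 5 give convergence unless every limit point is expanding. To exclude that case, consider the best current forecast of the upper limit of one cutoff. Announce an upward shock if the unperturbed orbit would reach at least the forecast, and a downward one if not. By Lemmas 3 and 6 the forecast is then wrong by at least $\kappa$ infinitely often, although as a bounded martingale it converges to the truth.

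## 6. Conclusion

Under the assumptions above, convergence of threshold learning follows from positivity of the derivative of the flow and the two properties of the noise in Lemma 3. The argument uses the step size $1/n$ to make one shock dominate all its successors. More slowly decreasing step sizes are not covered.

## Appendix

### Proof of Lemma 1

(a) $g^i_j$ is a finite sum of integrals of $C^2$ functions over boxes whose endpoints are opponents' cutoffs, $0$ or $1$. So it is $C^2$ and does not depend on $k^i$. For $l\ne i$, its derivative with respect to $k^l_r$ is the integral of
$$\big(\Delta U^i_j|_{a_l=r}-\Delta U^i_j|_{a_l=r-1}\big)f$$
over the coordinates other than $t_i$ and $t_l$, taken at $t_l=k^l_r$. This is positive by Assumption 2.

(b) Assumption 3 gives $G^i_1>0$ when $k^i_1=0$ and $G^i_{m(i)}<0$ when $k^i_{m(i)}=1$. Assumption 4 gives $G^i_{j+1}>G^i_j$ when $k^i_{j+1}=k^i_j$. So $\langle\nabla\gamma,G\rangle>0$ wherever $\gamma=0$, and compactness gives (b).

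(c) By (b) no trajectory leaves $\Sigma$. By (a), $DG+CI\ge J$ on $\Sigma$, where $J$ has entry $c$ for cutoffs of different players and $0$ elsewhere. The variational equation gives $e^{C\tau}D\Phi_\tau\ge e^{\tau J}$. The right side is strictly positive because $J+J^2\gg0$.

(d) Let $G(e)=0$ and let $f_i$ be the density of $t_i$. The interim gain from playing $j$ rather than $j-1$ is $-g^i_j(t_i,e)/f_i(t_i)$. It is the conditional expectation of a non-decreasing function of $t$, so by Assumption 2 it is non-decreasing in $t_i$. It vanishes at $e^i_j$. Between $e^i_j$ and $e^i_{j+1}$, therefore, each step up to action $j$ has non-negative gain and each further step has non-positive gain. Hence $j$ is optimal there. ∎

### Kernel Estimates

Write $\mathbb E(\xi_n|\mathcal F_{n-1})=G_n(k(n-1))$ and $u_n=\xi_n-G_n(k(n-1))$. Let $\Gamma_n$ be the conditional covariance matrix of $\xi_n$. The following routine estimates are of the kind found in Schuster (1972) and Beggs (2015).

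**Lemma A1** *(a) $|G_n|\le C$, $|\xi_n|\le C/h_n$ and $\mathbb E(|\xi_n|^2|\mathcal F_{n-1})\le C/h_n$. The last two bounds also hold for $u_n$.*

*(b) $|G_n(k)-G(k)|\le Ch_n^2$ if all cutoffs are at least $Ch_n$ from $0$ and $1$.*

*(c) For each $\delta>0$ there are $c>0$ and $n_0$ such that $\Gamma_n\mathbf 1\ge(c/h_n)\mathbf 1$ if $n\ge n_0$ and $k(n-1)\in\Sigma_\delta$.*

*Proof.* Substituting $t_i=k^i_j-h_nv$ gives
$$(G_n)^i_j(k)=\int_{\{v:\ 0\le k^i_j-h_nv\le1\}}K(v)\,g^i_j(k^i_j-h_nv,k)\,dv.\tag{4}$$
Part (b) follows by Taylor's theorem and Assumption 5. Each coordinate of $\xi_n$ is $O(1/h_n)$ and is non-zero with conditional probability $O(h_n)$, which gives (a).

For (c), two coordinates of $\xi_n$ belonging to different players are both non-zero with conditional probability $O(h_n^2)$. Two belonging to the same player are never both non-zero once $n$ is large. So the off-diagonal entries of $\Gamma_n$ are bounded. A diagonal entry equals
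$$\frac1{h_n}\int K(v)^2\psi(k^i_j-h_nv,k)\,dv+O(1),\qquad \psi(t_i,k)=\int(\Delta U^i_j)^2f\,dt_{-i}.$$
The function $\psi$ is continuous on $[0,1]\times\Sigma_\delta$. It is positive there because $\Delta U^i_j$ jumps when an opponent's signal crosses one of his cutoffs. So the diagonal entries are at least $c/h_n$ for large $n$, and (c) follows. ∎

### Proof of Lemma 2

Let $X\subset\Sigma$ be non-empty, closed and convex, and put $\nu_n=\Pi_Xk(n)-k(n)$. The argument of Robbins and Siegmund (1971) shows that almost surely $\nu_n\to0$ whenever
$$\langle\nu_{n-1},G_n(k(n-1))\rangle\ge c\|\nu_{n-1}\|\quad\text{for all large }n.\tag{5}$$
Indeed $\Pi_\Sigma$ does not increase distances to points of $X$, so $\|\nu_n\|\le\|\nu_{n-1}-\xi_n/n\|$. Under (5), for large $n$,
$$\|\nu_n\|^2\le\|\nu_{n-1}\|^2-\frac{2c}n\|\nu_{n-1}\|-\frac2n\langle\nu_{n-1},u_n\rangle+\frac{\|\xi_n\|^2}{n^2}.$$
Since $\sum1/(n^2h_n)<\infty$, the third terms on the right are the increments of an $L^2$-bounded martingale and the fourth terms have finite expected sum. Both series converge almost surely. Hence $\|\nu_n\|$ converges and $\sum\|\nu_{n-1}\|/n<\infty$, so the limit is zero.

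For the first assertion take $X=\Sigma_{2\delta}$, with $\delta$ so small that $\gamma(\Pi_Xk)=2\delta$ implies $\gamma(k)\le\delta_0$ for all $k\in\Sigma$ and all gaps. The first-order conditions for the projection give $\Pi_Xk-k=\sum\lambda_\gamma\nabla\gamma$, where $\lambda_\gamma\ge0$ and the sum is over gaps with $\gamma(\Pi_Xk)=2\delta$. By Lemma 1(b),
$$\langle\Pi_Xk-k,G(k)\rangle\ge c\sum\lambda_\gamma\ge \frac{c}{\sqrt2}\|\Pi_Xk-k\|.$$
On $B$, Lemma A1(b) shows that $G_n-G\to0$ along the path. So (5) holds, and eventually $k(n)\in\Sigma_\delta$.

Now let $K\ge0$. By Assumptions 3 and 4 there is $\rho>0$ such that every $g^i_j$ is at least $c$ for $t_i\le2\rho$ and at most $-c$ for $t_i\ge1-2\rho$. As $K$ has mean zero, it has positive mass on each side of $0$. So for large $n$, (4) is bounded below by a positive constant if $k^i_j<\rho$, and above by a negative constant if $k^i_j>1-\rho$. Take $X=\Sigma\cap[\rho,1-\rho]^d$. On $\Sigma$ the map $\Pi_X$ truncates each coordinate, so (5) holds on every path. Thus $\mathbb P(B)=1$. ∎

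### Proof of Lemma 3

Let $q$ be large, $N=2^q$ and $\sigma_q=(Nh_N)^{-1/2}$. By Assumption 6, $\sigma_q$ decreases geometrically, and $h_N^2$ and $1/N$ are at most $\sigma_q$. Unmarked sums and products are over $N<n\le2N$. For vectors $z_n$ put
$$M_q(z)=\max_{N<l\le2N}\Big|\sum_{N<n\le l}\frac{z_n}n\Big|.$$
Call $q$ *regular* if $k(n)\in\Sigma_\delta$ for $N\le n\le2N$. By Lemma 2, almost surely on $B$ all large $q$ are regular.

*Part (a).* Let $q$ be regular and $y_n=\Phi_{\log(n/N)}(x_q)$. The projection in (2) is inactive, as $k(n)$ is interior, and $y_n=y_{n-1}+G(y_{n-1})/n+O(n^{-2})$. By Lemma A1(b),
$$k(n)-y_n=\Big(I+\frac{J_n}n\Big)(k(n-1)-y_{n-1})+\frac{u_n+O(\sigma_q)}n,$$
where $J_n$ is the average of $DG$ on the segment from $y_{n-1}$ to $k(n-1)$. Iterating,
$$x_{q+1}-F(x_q)=\sum \frac{R_nu_n}n+O(\sigma_q),\qquad R_n=\Big(I+\frac{J_{2N}}{2N}\Big)\cdots\Big(I+\frac{J_{n+1}}{n+1}\Big).\tag{6}$$
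Each factor is at least $(1-C/N)I$ by Lemma 1(a), so $R_n\ge cI$. Also $|R_n|\le C$ and $|R_n-R_{n-1}|\le C/N$, so summation by parts gives
$$\Big|\sum \frac{R_nz_n}n\Big|\le CM_q(z)\quad\text{for all }z.\tag{7}$$
The iteration can be stopped at any $n\le 2N$, and hence $\max_n|k(n)-y_n|\le C(M_q(u)+\sigma_q)$.

Whether or not $q$ is regular, Doob's inequality and Lemma A1(a) give $\mathbb E(M_q(u)^2|\mathcal F_N)\le C\sigma_q^2$. Therefore
$$S_q=\sum_{r\ge q}(M_r(u)+\sigma_r)\quad\text{satisfies}\quad\mathbb E(S_q|\mathcal F_{2^q})\le C\sigma_q.\tag{8}$$
So $\sum_qS_q<\infty$ almost surely. If all indices from $q$ on are regular then $\varepsilon_q\le CS_q$, and (a) follows.

*Part (b).* Fix a positive integer $\lambda$. The constants below do not depend on $\lambda$, though how large $q$ must be does. Put
$$\theta=s_q\lambda\sigma_qh_N,\qquad\Lambda=\prod\big(1+\theta\langle\mathbf 1,u_n\rangle\big).$$
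Each factor has conditional mean one. For large $q$ it lies in $[1/2,2]$, since $|\theta u_n|\le C\lambda\sigma_q$. So $\Lambda$ is the density of a probability measure $\mathbb Q$.

Under $\mathbb Q$ the conditional mean of $u_n$ is $\mu_n=\theta\Gamma_n\mathbf 1$, and its conditional second moment is at most twice that under $\mathbb P$. By Doob's inequality there is $C_1$ such that
$$H_q=\{M_q(u-\mu)\le C_1\sigma_q\}\quad\text{satisfies}\quad\mathbb Q(H_q|\mathcal F_N)\ge1/2.$$
Since $\theta^2/h_N=\lambda^2/N$, successive conditioning gives
$$\mathbb E(\Lambda^2|\mathcal F_N)\le(1+C\lambda^2/N)^N\le e^{C\lambda^2}.$$
The Cauchy–Schwarz inequality now yields $\mathbb P(H_q|\mathcal F_N)\ge e^{-C\lambda^2}/4$. As $H_q\in\mathcal F_{2N}$, (8) and Markov's inequality provide $C_2$ such that
$$H_q'=H_q\cap\{S_{q+1}\le C_2\sigma_q\}\quad\text{satisfies}\quad\mathbb P(H'_q|\mathcal F_{2^q})\ge e^{-C\lambda^2}/8.$$
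For each $r$, the conditional probability of $\bigcup_{l\ge r}H'_l$ given $\mathcal F_{2^q}$ is thus bounded away from zero as $q\to\infty$. By Lévy's zero-one law this union has probability one. So almost surely $H'_q$ occurs infinitely often.

Suppose $H_q'$ occurs and all indices from $q$ on are regular. Then $\varepsilon_{q+1}\le C\sigma_q$, and $s_q\mu_n\ge c\lambda\sigma_q\mathbf 1$ by Lemma A1(c). Write $u_n=\mu_n+(u_n-\mu_n)$ in (6), and apply $R_n\ge cI$ to the first part and (7) to the second. This gives
$$s_q(x_{q+1}-F(x_q))\ge(c\lambda-C)\sigma_q\mathbf 1.$$
Since $\lambda$ is an arbitrary positive integer, (b) follows. ∎

### Proof of Lemma 4

Choose $b\in(0,1)$ so that all entries of $DF$ on $\Sigma$ lie in $[b,1/b]$. For any $y\in\Sigma$ the vector $w_r=DF^r(y)\mathbf 1$ then satisfies
$$w_r\ge b^2|w_r|\mathbf 1\quad\text{and}\quad w_r\ge b^r\mathbf 1.\tag{9}$$

Let $v_r=G(F^r(y))$ and $A_r=DF(F^r(y))$. The identity
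$$G(\Phi_\tau(x))=D\Phi_\tau(x)G(x)\tag{10}$$
gives $v_{r+1}=A_rv_r$, and also $w_{r+1}=A_rw_r$. So each ratio $v_{r+1,\alpha}/w_{r+1,\alpha}$ is an average of the $d$ ratios $v_{r,\beta}/w_{r,\beta}$, with weights $(A_r)_{\alpha\beta}w_{r,\beta}/w_{r+1,\alpha}\ge b^4/d$. The intervals spanned by the ratios are therefore nested, and each is at most $1-b^4$ times as long as the last. Let $\lambda$ be their common point.

If $\lambda=0$ then $v_r\to0$ geometrically, because $w_r$ is bounded. By (10), $|F(x)-x|\le C|G(x)|$, so $F^r(y)$ converges. If $\lambda\ne0$ then all coordinates of some $v_r$ have the same sign. By (10) the trajectory of $y$ is monotone from then on, so it converges. In either case the limit $e$ is a zero of $G$.

If $e$ were not weakly stable, $DF(e)=\exp(DG(e)\log2)$ would have spectral radius above one. For its Perron vector $w\gg0$ and some $\rho>1$, one would have $A_rw\ge\rho w$ for all large $r$. Then $w_r$ would be unbounded. ∎

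### Proof of Lemma 5

Since $F$ is Lipschitz, for each $T$ there is $C_T$ such that
$$|x_{q+r}-F^r(x_q)|\le C_T\varepsilon_q\qquad(0\le r\le T).\tag{11}$$

The positive matrix $DF(e)$ has spectral radius at most one. By Perron's theorem its powers converge to a matrix $P$, possibly zero, whose range lies in a line $\mathbb Rw$ with $w\gg0$. Scale $w$ so that its least coordinate is $1$. Choose $T$ and a ball $V$ about $e$ such that $|DF^T-P|\le1/(4|w|)$ on $V\cap\Sigma$.

Choose $r_0$ so that $z_q=x_{qT+r_0}$ has $e$ as a limit point, and put $v_q=z_{q+1}-z_q$. By (11), $|z_{q+1}-F^T(z_q)|\le\varepsilon'_q$ for a non-increasing summable sequence $\varepsilon_q'$. Measure the common movement of the coordinates of a vector by
$$\varphi(v)=\max\{0,\ \min_\alpha v_\alpha,\ \min_\alpha(-v_\alpha)\}.$$

*Step 1: $\sum\varphi(v_q)<\infty$.* Suppose $v_q\ge0$ and $\varphi(v_q)>2\varepsilon'_q$. If $l\ge q$ and $z_l\ge z_q$, monotonicity gives
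$$z_{l+1}\ge F^T(z_q)-\varepsilon_q'\mathbf 1\ge z_{q+1}-2\varepsilon_q'\mathbf 1\ge z_q+(\varphi(v_q)-2\varepsilon_q')\mathbf 1.$$
By induction this holds for all $l\ge q$, so the increase is permanent. As coordinates lie in $[0,1]$, the numbers $\varphi(v_q)-2\varepsilon'_q$ for all such $q$ sum to at most one. The case $v_q\le0$ is symmetric. Hence $\sum\varphi(v_q)\le2+2\sum\varepsilon'_q$.

*Step 2: near $e$ the path has finite length.* The function $\varphi$ is $1$-Lipschitz and $\varphi(\lambda w)=|\lambda|$, so $|\lambda|\le\varphi(v)+|v-\lambda w|$. It follows that
$$|v|\le2|w|\big(\varphi(v)+|v-\lambda w|\big)\quad\text{for all }v\in\mathbb R^d,\ \lambda\in\mathbb R.$$
If $z_{q-1},z_q\in V$, the mean value inequality gives $|v_q-Pv_{q-1}|\le|v_{q-1}|/(4|w|)+2\varepsilon'_{q-1}$. Since $Pv_{q-1}\in\mathbb Rw$,
$$|v_q|\le\tfrac12|v_{q-1}|+\beta_q,\qquad\beta_q=2|w|\big(\varphi(v_q)+2\varepsilon'_{q-1}\big),\tag{12}$$
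and $\sum\beta_q<\infty$ by Step 1.

If $z_q,\dots,z_l\in V$, summing (12) shows that
$$|z_{l+1}-e|\le\rho_q:=|z_q-e|+2|v_q|+2\sum_{r>q}\beta_r.$$
Along a subsequence on which $z_q\to e$ one has $v_q\to F^T(e)-e=0$, and so $\rho_q\to0$. Once $\rho_q$ is less than the radius of $V$, induction shows that $|z_l-e|\le\rho_q$ for all $l\ge q$. Thus $z_q\to e$, and $x_q\to e$ by (11). ∎

### Proof of Lemma 6

By (9), each $y\in L$ has some $r\ge1$ with $DF^r(y)\mathbf 1\gg3\cdot\mathbf 1$. The set $L$ is compact and $x_q$ approaches it. So there are $T$ and $\rho>0$ such that, for every large $q$, the closed ball of radius $\rho$ about $x_q$ lies in $\Sigma$ and $DF^r\mathbf 1\ge3\cdot\mathbf 1$ on that ball for some $r=r(q)\le T$.

Take $A=C_T$ from (11), and $q$ so large that also $A\varepsilon_q\le\rho$. By symmetry let $s=1$. The hypothesis provides $\lambda>0$ with
$$x_q-y\ge\lambda\mathbf 1,\qquad A\varepsilon_q\le\lambda\le\rho.\tag{13}$$
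For $r=r(q)$,
$$F^r(y)\le F^r(x_q-\lambda\mathbf 1)\le F^r(x_q)-3\lambda\mathbf 1\le x_{q+r}-2\lambda\mathbf 1.\tag{14}$$
So (13) holds again with $(q,y,\lambda)$ replaced by $(q+r,F^r(y),\min\{2\lambda,\rho\})$. Repeating this, eventually $x_{q+l}-F^l(y)\ge\rho\mathbf 1$ for at least one of every $T$ consecutive values of $l$.

From such an $l$, the calculation in (14) with the bound $DF^r\mathbf 1\ge b^T\mathbf 1$ from (9) gives
$$x_{q+l+r}-F^{l+r}(y)\ge(b^T\rho-A\varepsilon_{q+l})\mathbf 1\qquad(0\le r\le T).$$
Since $\varepsilon_{q+l}\to0$, one may take $\kappa=b^T\rho/2$. ∎

### Proof of Theorem 1

Let $\pi$ denote the first coordinate, and define
$$Z=\limsup_{q\to\infty}\pi(x_q),\qquad Z_q=\mathbb E(Z|\mathcal F_{2^q}),\qquad Y_q=\limsup_{r\to\infty}\pi(F^r(x_q)).$$
By martingale convergence $Z_q\to Z$ almost surely. Put $s_q=1$ if $Y_q\ge Z_q$ and $s_q=-1$ otherwise. These signs are $\mathcal F_{2^q}$-measurable. Fix a path in $B$ on which $Z_q\to Z$ and the conclusions of Lemmas 2 and 3 hold. Its limit set $L$ lies in $\Sigma_\delta$.

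Suppose every point of $L$ is expanding, and take $A$ and $\kappa$ from Lemma 6. By Lemma 3(b), for infinitely many $q$ the hypothesis of the implication in Lemma 6 holds at index $q+1$ with $y=F(x_q)$ and $s=s_q$. Taking upper limits in its conclusion gives $s_q(Z-Y_q)\ge\kappa$. Hence
$$s_q(Z-Z_q)=s_q(Z-Y_q)+s_q(Y_q-Z_q)\ge\kappa$$
infinitely often, which contradicts $Z_q\to Z$.

So some $y\in L$ is not expanding. By Lemma 4, $F^r(y)$ converges to a weakly stable zero $e$. The set $L$ is closed, and $F(L)\subset L$ because $\varepsilon_q\to0$, so $e\in L$. Lemma 5 gives $x_q\to e$, and Lemma 3(a) then gives $k(n)\to e$. By Lemma 1(d), $e$ is an equilibrium. If $K\ge0$ then $\mathbb P(B)=1$ by Lemma 2.

Finally, suppose only one player has a choice. Then each coordinate of $G$ depends on its own cutoff alone and points inward at $0$ and $1$. Trajectories of these scalar equations converge, and all their zeros are weakly stable because interim gains are non-decreasing. So the limit set of each cutoff contains a weakly stable zero. Lemmas 1(d), 2 and 3(a) did not use an opponent, and Lemma 5, applied to each coordinate with $d=1$, gives the same conclusion. ∎
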